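\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\title{A Tight Competitive Analysis of Full Strong-Branching\\ for Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full strong-branching is the benchmark among variable selection rules for branch-and-bound. Dey, Dubey, Molinaro and Shah asked how its tree compares with the smallest tree for the same instance, and whether the two are provably close on some class of problems. We answer this for vertex cover. Suppose the smallest tree has $L$ leaves, the graph has maximum degree $d$, and the additive integrality gap is $\Gamma\ge1$. Then strong-branching, with the usual product score and any LP solver, produces at most
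\[
L^{\,2+2\ln\min\{\Gamma,d\}}
\]
leaves. The exponent is tight up to a constant factor. It is also the best that any algorithm can achieve: under the Exponential Time Hypothesis, no algorithm builds a branch-and-bound tree for vertex cover on $n$ vertices in time $(nL)^{O(1)+o(\log(\Gamma+d))}$. For weighted vertex cover the product score can be exponentially worse than optimal. The ratio score, however, keeps the guarantee in terms of $\Gamma$, up to a factor $n$, on every binary program whose constraints are clauses with two literals. With three variables per constraint both scores fail.
\end{abstract}

\section{Introduction}

Branch-and-bound~\cite{LD} solves a binary program by recursively fixing a variable to $0$ and to $1$, and discarding the subproblems whose linear programming (LP) relaxation shows that they contain nothing better than a known solution. Its cost is governed by the size of the resulting tree.

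\paragraph{Which nodes are branched on.}
In a minimization problem, a node whose LP value is below the optimal value can never be discarded. The worst-bound node selection rule branches, up to ties, on these nodes only. The size of the tree is therefore decided by the choice of variables.

\paragraph{Which variable is branched on.}
\emph{Full strong-branching}~\cite{ABCC}, called strong-branching below, solves both child LPs for every fractional variable. It records the two improvements of the bound, the \emph{gains}, and selects the variable whose gains have the best score. The standard score is their product~\cite{Ach}. The rule produces very small trees in experiments~\cite{AKM}, and many learned rules are trained to imitate it, see for example~\cite{Gasse}.

The theory has been mostly negative. Strong-branching can be exponentially worse than the smallest tree~\cite{DDMS}. Its tree can also grow exponentially when the score is retuned~\cite{BDSV}, when one cut is added~\cite{SDM}, or when the scores are slightly perturbed~\cite{CB}. Le Bodic and Nemhauser~\cite{LN} analyze scores in an abstract model in which the gains of a variable never change.

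More is known about searching for a small tree by other means. If a binary program with $n$ variables has a tree with $L$ leaves, the exhaustive search of~\cite{EH,BP} finds some tree by solving $L^{O(\log n)}$ LPs. Gl\"aser and Pfetsch~\cite{GP} observe that hardness results for tree-like resolution~\cite{AR,MPW} rule out time polynomial in $L$ for general binary programs, under standard assumptions.

\subsection{Our contributions}

Dey, Dubey, Molinaro and Shah~\cite{DDMS} proposed measuring strong-branching against the smallest tree of the same instance. On instances with up to 20 binary variables they observed mean ratios below two. They singled out vertex cover as a class where the rule works well, and proved a bound of $2^{2\Gamma+2}+O(n)$ nodes, where $\Gamma$ is the additive integrality gap. That bound does not compare the two trees: on a complete graph it is exponential, while the smallest tree has linear size. We determine the answer to their question for vertex cover, up to a constant factor in the exponent.

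\begin{itemize}
\item \emph{Strong-branching is close to optimal on every graph.} Its tree has $L^{O(\log\min\{\Gamma,d\})}$ leaves, where $d$ is the maximum degree. This is polynomial in $L$ when the degree is bounded. The guarantee survives constant-factor errors in the scores.
\item \emph{The analysis is tight.} The exponent $\Omega(\log d)$ is attained. In particular, there are graphs with $L\le n^3$ on which strong-branching needs $n^{\Omega(\log n)}$ leaves.
\item \emph{No algorithm has an exponent of smaller order.} Under the Exponential Time Hypothesis (ETH), this applies to every method of constructing a tree, including lookahead, pseudocosts, restarts and learning.
\item \emph{The limits of the guarantee.} With weights, the product score loses the guarantee and the ratio score of~\cite{LN} keeps it. With three variables in a constraint, both lose it.
\end{itemize}

Thus strong-branching plays the same role for these trees as the greedy algorithm~\cite{Joh,Lov} plays for set cover, and the proofs use this connection in both directions.

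Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:bad} gives the tight example, Section~\ref{sec:hard} proves the hardness results, and Section~\ref{sec:limits} gives the last two examples.

\section{Main results}\label{sec:main}

We consider feasible binary minimization problems with $n$ variables and optimal value $\OPT$. A \emph{node} $N$ is a partial $0/1$ assignment. We write $P_N$ for the feasible region of its LP relaxation and $z(N)$ for the LP value, which is $+\infty$ if $P_N=\emptyset$. The node is \emph{open} if $z(N)<\OPT$, and \emph{closed} otherwise. The additive integrality gap is $\Gamma=\OPT-z(\text{root})$.

\begin{definition}
A branch-and-bound tree \emph{solves} an instance if all its leaves are closed. An inner node may branch on any unfixed variable, whether or not it is fractional. We write $|\T|$ for the number of leaves of $\T$, and $L$ for the minimum of $|\T|$ over all trees that solve the instance.
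\end{definition}

The tree of a variable selection rule is obtained by branching on exactly the open nodes. The worst-bound rule builds this tree under the convention used in~\cite{DDMS} for comparisons with the optimal tree (their Assumption~1 and Observation~1). So does any node selection rule that starts with an optimal incumbent.

We write $\T_S$ for any tree generated by strong-branching with the product score. The LP solver may return any optimal solution, and ties may be broken arbitrarily. Vertex cover on a graph $G=(V,E)$ always refers to the formulation
\[
\min\Big\{\sum_{v\in V}x_v\;:\;x_u+x_v\ge1\ \ (uv\in E),\ \ x\in\{0,1\}^V\Big\},
\]
with no cuts or presolve. Let $d$ be the maximum degree of $G$, and let $\ln^+a=\max\{0,\ln a\}$.

\subsection{Strong-branching is close to optimal for vertex cover}

\begin{theorem}\label{thm:upper}
For every vertex cover instance with $\Gamma>0$,
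\[
|\T_S|\;\le\;L^{\,2+2\ln^+(\Gamma/\log_2L)}\;\le\;L^{\,2+2\ln^+\min\{\Gamma,d\}}.
\]
More generally, let $\theta\in(0,1]$. If a rule always selects a fractional variable whose product score is at least $\theta$ times the largest one, then its tree satisfies these bounds with the exponents divided by $\theta$.
\end{theorem}

The reason is that gains in vertex cover cannot reinforce each other much. Any number of LP solutions can be merged into one, at a cost of at most twice the sum of their separate costs. Consequently, if strong-branching sees only weak candidates at even one node, then \emph{every} tree for the instance is large. The proof is in Section~\ref{sec:upper}.

\paragraph{The logarithm is necessary.}
The next result is proved in Section~\ref{sec:bad}.

\begin{theorem}\label{thm:tight}
For all integers $r,t\ge1$ there is a graph with $\Theta(t2^r)$ vertices, $d\le2^{r+2}$ and $\Gamma=3t(2^r-1)$, such that
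\[
L\le2^{3t(r+1)}\qquad\text{and}\qquad|\T_S|\ge2^{tr(r+1)/2}\ge L^{r/6}
\]
for every strong-branching tree $\T_S$.
\end{theorem}

For $t=1$ the graph has $L\le n^3$ and $|\T_S|=n^{\Omega(\log n)}$. For $r=7$ the degree is bounded and $|\T_S|/L=2^{\Omega(n)}$. So the constant ratio observed on small instances does not persist, and the comparison has to be made in the exponent.

\subsection{No algorithm does substantially better}

By Theorem~\ref{thm:upper}, strong-branching solves vertex cover in total time $n^{O(1)}L^{2+2\ln^+\min\{\Gamma,d\}}$. Only the constants in this exponent can be improved.

\begin{theorem}\label{thm:eth}
Assume ETH. For no constant $C$ is there an algorithm that, given a graph and the value $\OPT$, writes down a tree solving the vertex cover instance in time
\[
(nL)^{\,C+\frac1{1000}\ln(\Gamma+d)}.
\]
\end{theorem}

Theorem~\ref{thm:eth} places no restriction on the algorithm. Its hard graphs have $\Gamma$ and $d$ polylogarithmic in $n$. For a natural class of rules we also cover fixed degrees and polynomially large degrees. Call a rule \emph{local} if it chooses the variable in polynomial time from the graph, the value $\OPT$, and the sequence of branchings leading to the node. Strong-branching with any fixed depth of lookahead is local, and so is a trained model of polynomial size applied to the current subproblem.

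\begin{theorem}\label{thm:local}
Assume $\mathrm{NP}\ne\mathrm{RP}$. There are constants $c>0$ and $d_0$ such that:
\begin{enumerate}
\item for each fixed $d\ge d_0$, no local rule guarantees $n^{O(1)}L^{c\ln d}$ leaves on all graphs of maximum degree at most $d$;
\item no local rule guarantees $n^{O(1)}L^{c\ln n}$ leaves on all graphs.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:hard}.

\subsection{Beyond unweighted vertex cover}

A \emph{literal} is an expression $x_i$ or $1-x_i$. A \emph{two-literal program} minimizes $c^\top x$, with $c\in\mathbb Z^n$, over $x\in\{0,1\}^n$ subject to constraints $y+y'\ge1$, where $y,y'$ are literals of distinct variables. Examples are weighted vertex cover, weighted stable set and minimum-weight 2-SAT.

The \emph{ratio} of a pair of gains $a,b\in[0,\infty]$ is
\[
\varphi(a,b)=\inf\{\varphi>1:\varphi^{-a}+\varphi^{-b}\le1\},
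\]
where $\varphi^{-\infty}=0$ and $\inf\emptyset=\infty$. Strong-branching with the \emph{ratio score} selects a fractional variable of smallest ratio. This score was proposed for integer programming in~\cite{LN}, and it is the classical branching number of exact algorithms~\cite{Kul}.

\begin{theorem}\label{thm:ratio}
For every feasible two-literal program with $\Gamma>0$, strong-branching with the ratio score produces at most $1+n\,L^{2+2\ln^+(\Gamma/\log_2L)}$ leaves.
\end{theorem}

On unweighted vertex cover the two scores make the same choices, so Theorems~\ref{thm:tight}--\ref{thm:local} also show that this exponent is of optimal order. Neither the choice of score nor the restriction to two literals can be dropped.

\begin{proposition}\label{prop:limits}
For infinitely many $n$:
\begin{enumerate}
\item there is a weighted vertex cover instance with weights in $\{1,\dots,n\}$ and $L\le n$, on which the product score gives $2^{\Omega(\sqrt n)}$ leaves;
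\item there is an unweighted covering instance with at most three variables per constraint and $L\le n^3$, on which both scores give $2^{n/11}$ leaves.
\end{enumerate}
\end{proposition}

\section{Analysis of strong-branching}\label{sec:upper}

We first prove three lemmas for general two-literal programs. Every vertex of $P_N$ is half-integral, by the same argument as for vertex cover~\cite{NT}. Indeed, add $\eta$ to all coordinates in $(0,\frac12)$ and subtract $\eta$ from all coordinates in $(\frac12,1)$. Every tight constraint stays tight, for small $\eta$ of either sign, so a vertex has no such coordinates.

We measure gaps and gains in units of $\frac12$, which does not affect the choices made by either score. Let $N_{v,b}$ be the child of $N$ with $x_v=b$, and put
\[
g(N)=2\big(\OPT-z(N)\big),\qquad \delta_v^b=2\big(z(N_{v,b})-z(N)\big).
\]
These numbers are integers when they are finite.

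\subsection{Small gains force large trees}

For half-integral $x$ and $w$, define $x\circ w$ by
\[
(x\circ w)_v=\begin{cases}x_v&\text{if }x_v\in\{0,1\},\\ w_v&\text{if }x_v=\frac12.\end{cases}
\]
This operation is associative. It was used by Picard and Queyranne~\cite{PQ}, and again in~\cite{DDMS}, to merge optimal solutions. We need a bound for solutions that are not optimal, with a loss independent of their number.

\begin{lemma}\label{lem:merge}
Let $x^1,\dots,x^k\in P_N$ be half-integral and let $x=x^1\circ\dots\circ x^k$. Then $x\in P_N$ and
\[
c^\top x-z(N)\le2\sum_{j=1}^k\big(c^\top x^j-z(N)\big).
\]
\end{lemma}

\begin{proof}
Consider two half-integral points $w,w'\in P_N$ and a constraint $y+y'\ge1$. The point $w\circ w'$ can violate it only if one of the literals, say $y$, has value $0$ there. If $y(w)=0$, then $y'(w)=1$. Otherwise $y(w)=\frac12$ and $y(w')=0$, so $y'(w)\ge\frac12$ and $y'(w')=1$. In both cases $y'(w\circ w')=1$. The bounds and the fixings of $N$ are clearly preserved, so $w\circ w'\in P_N$.

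Suppose the constraint is tight at both $w$ and $w'$. At $w$, its two variables are either both integral or both equal to $\frac12$. So on these two variables $w\circ w'$ agrees with $w$ or with $w'$, and the constraint is tight at $w\circ w'$. A bound $x_v\ge0$ or $x_v\le1$ that is tight at $w$ also stays tight.

Let $\sigma_i$ range over the slacks of the constraints and bounds. At half-integral feasible points they take values in $\{0,\frac12,1\}$. By the previous paragraph, $\sigma_i(x)>0$ implies $\sigma_i(x^j)>0$ for some $j$. Hence
\[
\sigma_i(x)\le2\sum_j\sigma_i(x^j).
\]
By LP duality there are $\mu_i\ge0$ such that $c^\top w-z(N)=\sum_i\mu_i\sigma_i(w)$ for all $w\in P_N$. Multiply the last display by $\mu_i$ and sum over $i$.
\end{proof}

For an open node $N$, let $x^N$ be the composition of all half-integral optimal solutions of its LP, in any order. Let $F(N)=\{v:x^N_v=\frac12\}$. The following facts are known for vertex cover~\cite{PQ,DDMS}.

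\begin{lemma}\label{lem:F}
Let $N$ be open. Then $x^N$ is optimal and $F(N)\neq\emptyset$. A variable in $F(N)$ equals $\frac12$ in every optimal solution, and both its gains are at least $1$. Every other unfixed variable has a gain equal to $0$. For unweighted vertex cover, each $v\in F(N)$ has $\delta_v^1=1$ and $\delta_v^0\le\deg(v)-1$.
\end{lemma}

\begin{proof}
The point $x^N$ is optimal by Lemma~\ref{lem:merge}, and it is not integral because $z(N)<\OPT$. A variable in $F(N)$ equals $\frac12$ at every vertex of the optimal face, so fixing it strictly increases the LP value. Any other variable can be fixed to its value in $x^N$ at no cost.

For vertex cover, raising $x^N_v$ to $1$ costs $\frac12$. All neighbors of $v$ have value at least $\frac12$, so raising them to $1$ and lowering $x^N_v$ to $0$ costs at most $(\deg(v)-1)/2$.
\end{proof}

The next lemma is the main step. It turns the gains observed at a single node into a lower bound on all trees for the instance. The counting is in the style of the Prover--Delayer games for tree-like resolution~\cite{PI,BGL}.

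\begin{lemma}\label{lem:key}
Let $N$ be open and let $g=g(N)$. Suppose $\varphi\ge1$ satisfies
\begin{equation}\label{eq:phi}
\varphi^{-\min\{\delta_v^0,g\}}+\varphi^{-\min\{\delta_v^1,g\}}\ge1\qquad\text{for all }v\in F(N).
\end{equation}
Then $L\ge\varphi^{g/2}$.
\end{lemma}

\begin{proof}
All gains in this proof are those at $N$. For $v\in F(N)$ with $\delta_v^b<\infty$, let $w^{v,b}$ be a half-integral optimal solution at $N_{v,b}$. Say that a point
\[
x=x^N\circ w^{v_1,b_1}\circ\dots\circ w^{v_k,b_k}\qquad(k\ge0)
\]
has \emph{charge} $\gamma=\sum_j\delta_{v_j}^{b_j}$. By Lemma~\ref{lem:merge}, $x$ is feasible for the root LP and $c^\top x\le z(N)+\gamma$. In particular, $c^\top x<\OPT$ whenever $\gamma<g/2$.

Let $\T$ be any tree that solves the instance. It need not contain $N$. We prove the following claim by induction on the height of a node $M$ of $\T$: \emph{if a point $x$ of charge $\gamma<g/2$ satisfies the fixings of $M$, then the subtree at $M$ has at least $\varphi^{g/2-\gamma}$ leaves.}

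The point $x$ shows that $M$ is open. So $M$ is not a leaf, and it branches on some variable $v$. If $x_v$ is integral, apply the claim to the child that agrees with $x$.

Otherwise $x_v=\frac12$, which implies $v\in F(N)$. We show that for each $b\in\{0,1\}$, the subtree at $M_{v,b}$ has at least $\varphi^{g/2-\gamma-\min\{\delta_v^b,g\}}$ leaves. If $\gamma+\delta_v^b\ge g/2$, this number is at most $1$. If $\gamma+\delta_v^b<g/2$, consider $x\circ w^{v,b}$. It keeps all integral coordinates of $x$ and has value $b$ at $v$, so it satisfies the fixings of $M_{v,b}$. Its charge is $\gamma+\delta_v^b$, and the induction hypothesis applies. Adding the two bounds and using~\eqref{eq:phi} proves the claim.

Now apply the claim to the root of $\T$ and the point $x^N$, which has charge $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\Gamma>0$, we have $L\ge2$. Define
\[
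\lambda=\frac{2\ln L}{\theta},\qquad \rho(j)=\min\Big\{\ln2,\frac\lambda j\Big\},\qquad W(g)=\exp\Big(\sum_{j=1}^g\rho(j)\Big),
\]
with $W(g)=1$ for $g\le0$. As $\rho$ is nonincreasing,
\begin{equation}\label{eq:W}
W(g-a)\le e^{-a\rho(g)}\,W(g)\qquad\text{for integers }0\le a\le g,
\end{equation}
and
\begin{equation}\label{eq:int}
\ln W(2\Gamma)\le\int_0^{2\Gamma}\rho(\xi)\,d\xi
\le\lambda\Big(1+\ln^+\frac{2\Gamma\ln2}{\lambda}\Big)
\le\frac{2\ln L}{\theta}\Big(1+\ln^+\frac{\Gamma}{\log_2L}\Big).
\end{equation}

We show by induction on $g=g(N)$ that the subtree built by the rule below a node $N$ has at most $W(g)$ leaves. This is clear if $N$ is closed, so let $N$ be open.

In vertex cover, both children of a fractional variable are feasible. By Lemma~\ref{lem:F}, every $v\in F(N)$ is a candidate and has product score $\delta_v^0\ge1$, while all other candidates have score $0$. Let $s=\max_{v\in F(N)}\delta_v^0$. The selected variable therefore has gains $1$ and $s'$, where $s'\ge\max\{1,\theta s\}$. Put $\hat s=\min\{s,g\}$ and $\hat s'=\min\{s',g\}$, so that $\hat s'\ge\max\{1,\theta\hat s\}$.

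The number $\varphi=\varphi(1,\hat s)$ satisfies~\eqref{eq:phi}. Lemma~\ref{lem:key} gives $\ln\varphi\le2\ln L/g=\theta\lambda/g$. It follows that
\[
e^{-\rho(g)}+e^{-\hat s'\rho(g)}\le1.
\]
Indeed, if $\rho(g)=\ln2$, each term is at most $\frac12$. Otherwise $\rho(g)\ge(\ln\varphi)/\theta$, and the left side is at most $\varphi^{-1}+\varphi^{-\hat s}=1$. By~\eqref{eq:W} and induction, the subtree at $N$ has at most $W(g-1)+W(g-\hat s')\le W(g)$ leaves.

At the root $g=2\Gamma$, so~\eqref{eq:int} gives the first bound of the theorem. For the second, note that all gains of variables in $F(\text{root})$ are at most $d$. Hence $\varphi=2^{1/d}$ satisfies~\eqref{eq:phi} at the root, and $\log_2L\ge\Gamma/d$. Together with $\log_2L\ge1$, this gives $\Gamma/\log_2L\le\min\{\Gamma,d\}$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}

Use $\rho$ and $W$ as above, with $\theta=1$. At an open node $N$ with gap $g$, let $\varphi=\min_{v\in F(N)}\varphi(\delta_v^0,\delta_v^1)$. Then $\varphi\le2$ by Lemma~\ref{lem:F}. Also $\varphi$ satisfies~\eqref{eq:phi}, so $\varphi\le L^{2/g}$ by Lemma~\ref{lem:key}. All variables in $F(N)$ are candidates, so the selected variable $v$ has ratio at most $e^{\rho(g)}$.

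If both children are open, then both gains are below $g$, and~\eqref{eq:W} gives
\[
W(g-\delta_v^0)+W(g-\delta_v^1)\le W(g).
\]
If only one child is open, its gap is at most $g$. By induction, at most $W(2\Gamma)$ open nodes have no open child. Every open node lies on the path from the root to one of these, and each such path has at most $n$ nodes. So the tree has at most $nW(2\Gamma)$ inner nodes, and~\eqref{eq:int} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:tight}: a bad example}\label{sec:bad}

\subsection{A graph that encodes a set system}

Let $\cS$ be a family of nonempty sets with union $U$. Define the graph $G(U,\cS)$ as follows.
\begin{itemize}
\item For each $S\in\cS$ and $u\in S$, create two vertices $a^+_{S,u}$ and $a^-_{S,u}$. We call them \emph{selectors} of $S$, and also of $u$. Join $a^+_{S,u}$ to $a^-_{S,u'}$ for all $u,u'\in S$, including $u=u'$.
\item For each $u\in U$, take a tree whose leaves are the selectors of $u$ and whose other vertices are new and have degree three. Call all its vertices \emph{major}. Subdivide each of its edges by one new \emph{minor} vertex. The resulting tree $H_u$ has $h_u$ minor and $h_u+1$ major vertices, for some $h_u$.
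\end{itemize}
The trees $H_u$ partition the vertex set, and $H_u$ has $8f-5$ vertices if $u$ lies in $f$ sets. A selector of $S$ has degree $|S|+1$. All other vertices have degree at most three.

If $v$ is a major vertex of $H_u$, then $H_u-v$ has a perfect matching: match each minor vertex to its neighbor farther from $v$. So every feasible LP solution satisfies
\begin{equation}\label{eq:Hu}
x(H_u)\ge h_u+x_v\qquad\text{for every major vertex $v$ of }H_u,
\end{equation}
where $x(H_u)$ is the sum of $x$ over $H_u$. Two of the selectors of $u$ are adjacent. Hence $x(H_u)\ge h_u+\frac12$, and $x(H_u)\ge h_u+1$ if $x$ is integral.

The \emph{default assignment} gives $1$ to major vertices and $0$ to minor vertices. It is a vertex cover. The all-$\frac12$ point is also feasible, so
\[
\OPT=\sum_{u\in U}(h_u+1),\qquad \Gamma=|U|/2.
\]

A \emph{selector node} is a feasible node in which only selectors are fixed. At such a node $N$, call $u$ \emph{covered} if a selector of $u$ is fixed to $1$, or if $u$ lies in a set that has a selector fixed to $0$. Let $U(N)$ be the set of uncovered elements.

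\begin{lemma}\label{lem:gadget}
The following hold in $G(U,\cS)$.
\begin{enumerate}
\item Every selector node $N$ has $g(N)=|U(N)|$.
\item If $S_1,\dots,S_k\in\cS$ cover $U$, then $L\le\prod_i(|S_i|+1)$.
\item Let $N$ be a selector node with $\max_S|S\cap U(N)|\ge3$. Then strong-branching picks a selector $a^\pm_{S,u}$ such that $u\in U(N)$ and $S$ attains this maximum. Both children are selector nodes. One covers in addition only $u$, and the other covers in addition all of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $u$ is covered, some selector of $u$ equals $1$ throughout $P_N$. By~\eqref{eq:Hu}, $z(N)\ge\OPT-|U(N)|/2$.

To attain this value, put $\frac12$ on $H_u$ for $u\in U(N)$ and the default assignment on the other trees. Then lower each selector that is fixed to $0$, and raise its minor neighbor to $1$. The selectors adjacent to a lowered selector belong to covered elements, and they are not fixed to $0$ because $N$ is feasible. So they have value $1$, and the point lies in $P_N$.

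(2) Process $S_1,\dots,S_k$ in turn. For $S_i$, branch on the vertices $a^+_{S_i,u}$ one at a time, and move on to the next set once one of them is $0$ or all of them are $1$. There are $|S_i|+1$ outcomes, and each covers $S_i$. No two of the branching vertices are adjacent, so every leaf is a selector node. By (1) it is closed.

(3) The optimal point in (1) is integral on the trees of covered elements, so these trees do not meet $F(N)$. Let $u\in U(N)$ and $u\in S$. No selector of $S$ is fixed to $0$, so both children of $a^\pm_{S,u}$ are selector nodes. By (1), its gains are $1$ and $|S\cap U(N)|$, so it lies in $F(N)$. By Lemma~\ref{lem:F}, a vertex of $F(N)$ that is not a selector has score at most $2$.
\end{proof}

\subsection{The instance}

We use a variant of the classical bad example for greedy set cover. One \emph{copy} consists of disjoint \emph{blocks} $B_1,\dots,B_r$ with $|B_j|=3\cdot2^j$, and three disjoint \emph{rows}, each containing $2^j$ elements of $B_j$ for every $j$. Let $\cS$ consist of the blocks and rows of $t$ disjoint copies.

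The graph $G(U,\cS)$ has $11|U|=66t(2^r-1)$ vertices, maximum degree $3\cdot2^r+1$, and $\Gamma=3t(2^r-1)$. The $3t$ rows cover $U$, so $L\le2^{3t(r+1)}$ by Lemma~\ref{lem:gadget}(2).

\paragraph{Strong-branching.}
For $1\le j\le r$ and $0\le i\le2^j$, say that a copy is in state $(j,i)$ if its blocks above $B_j$ are covered, its blocks below $B_j$ are entirely uncovered, and exactly $i$ elements of $B_j$ are covered. A fully covered copy is in state $(0,0)$. Put
\[
\psi(j,i)=(2^j-i)\,2^{j(j-1)/2}.
\]
Then $\psi(0,0)=1$, and $\psi(j,i)=\psi(j,i+1)+\psi(j-1,0)$ whenever $j\ge1$ and $i<2^j$.

Let $N$ be a selector node of $\T_S$ at which every copy is in such a state. We claim that the number of leaves below $N$ is at least the product of the values of $\psi$ over the copies. The claim is trivial if all copies are fully covered, or if some copy has $i=2^j$.

Otherwise $N$ is open. In a copy in state $(j,i)$ with $j\ge1$, the block $B_j$ has more than $2^{j+1}\ge4$ uncovered elements. Each row of that copy has at most $2^{j+1}-2$, and each other block has at most $3\cdot2^{j-1}$. By Lemma~\ref{lem:gadget}(3), strong-branching picks a selector of the block $B_j$ of some copy. That copy moves to states $(j,i+1)$ and $(j-1,0)$ in the two children, and the other copies do not change. The claim follows by induction on the height of $N$.

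At the root the claim gives $|\T_S|\ge\psi(r,0)^t=2^{tr(r+1)/2}$. \qed

\section{Proof of Theorems~\ref{thm:eth} and~\ref{thm:local}}\label{sec:hard}

\subsection{From small trees to small covers}

Let $\tau$ be the minimum number of sets of $\cS$ that cover $U$. Let $D\ge5$ be an integer larger than the size of every set. Replace each element by $D$ \emph{twins} that lie in the same sets, and let $G_D$ be the graph of Section~\ref{sec:bad} for the new system. It has at most $8D|U||\cS|$ vertices and $\Gamma=D|U|/2$. Its maximum degree is at most $1+D\max_S|S|\le D^2$, and its optimal value is known from the construction.

We extract a cover from an arbitrary tree by one random descent, as in Knuth's estimator~\cite{Knu}.

\begin{lemma}\label{lem:walk}
The graph $G_D$ satisfies $D^{\tau/4}\le L\le D^{2\tau}$. Moreover, for any tree $\T$ that solves $G_D$, a random walk along one root-to-leaf path, with polynomial work per node, returns a cover of $U$. With probability at least $\frac12$, this cover has at most $4\log_D(2|\T|)$ sets.
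\end{lemma}

\begin{proof}
The upper bound on $L$ follows from Lemma~\ref{lem:gadget}(2).

The walk maintains a feasible point $x$ that satisfies the fixings of the current node. Each twin $u$ is either \emph{fresh}, meaning that $x=\frac12$ on $H_u$, or \emph{settled}, meaning that $x$ is integral on $H_u$. To \emph{settle} a fresh twin is to give $H_u$ the default assignment, which preserves feasibility. Initially all twins are fresh. Let $p=D^{-1/2}$.

Suppose the current node branches on a vertex $v$ of $H_u$. If $u$ is settled, we leave $x$ unchanged. If $u$ is fresh, we settle it and then take one of two kinds of step.
\begin{itemize}
\item An \emph{ordinary step}, with probability $1-p$, makes no further change.
\item An \emph{exceptional step}, with probability $p$, flips $x_v$. If $v$ is major, it also raises the minor neighbors of $v$ to $1$. If $v$ is a selector of $S$, it further settles all fresh twins in $S$ and \emph{records} $S$.
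\end{itemize}
In all cases we then move to the child that agrees with $x_v$.

Trees that were settled at earlier nodes never change, so earlier fixings remain satisfied. Feasibility needs checking only when a selector of $S$ is lowered. Since $u$ was fresh, $S$ had not been recorded before. So no other selector of $S$ has been lowered, and all of them now have value $1$.

Suppose the walk reaches a leaf after $k_0$ ordinary and $k_1$ exceptional steps. A fresh twin contributes $h_u+\frac12$ to the objective, and a twin with the default assignment contributes $h_u+1$. An exceptional step adds at most $2$ to this. The leaf is closed, so $x$ has value at least $\OPT$. Hence at most $4k_1$ twins are fresh.

Consider an element of $U$ that lies in no recorded set. Each of its $D$ twins is either fresh, or was the twin $u$ of one of the $k_0+k_1$ steps. So there are at most $(k_0+5k_1)/D$ such elements. We return the recorded sets together with one set for each of these elements. This is a cover, and its size $k$ satisfies
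\[
k\le k_1+\frac{k_0+5k_1}{D}\le2k_1+\frac{k_0}{D}.
\]

The two kinds of step lead to different children, so the leaf determines the whole walk. Since $p\ge(\ln D)/(4D)$, the leaf is reached with probability
\[
(1-p)^{k_0}p^{k_1}\le D^{-k_0/(4D)}\,D^{-k_1/2}\le D^{-k/4}.
\]
Summing over all reachable leaves and using $k\ge\tau$ gives $|\T|\ge D^{\tau/4}$. The leaves with $k>4\log_D(2|\T|)$ have total probability at most $\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eth}}

By the sparsification lemma~\cite{IPZ}, ETH implies that 3-SAT formulas of size $m$ cannot be decided in time $2^{m^{1-\varepsilon}}$, for any fixed $\varepsilon>0$.

A \emph{label cover} instance is a bipartite multigraph $(A,B,E)$ with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(a,b)$ if $\pi_e$ maps the label of $a$ to the label of $b$. We use the following special case of the main theorem of Moshkovitz and Raz.

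\begin{fact}[\cite{MR}]\label{fact:MR}
Let $\ell=\lceil\log_2m\rceil$. A 3-SAT formula of size $m$ can be transformed, in time $2^{\operatorname{polylog}m}$, into a label cover instance with $|E|\le m^{1+o(1)}$ and $|\Sigma|\le2^{\operatorname{polylog}m}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $1/\ell^2$ fraction of them.
\end{fact}

By repeating all edges equally often, we may assume $|E|\ge m$. The next lemma is the reduction of Lund and Yannakakis~\cite{LY}. We include its proof because we need the cover to have almost linear size.

\begin{lemma}\label{lem:LY}
In time $2^{\operatorname{polylog}m}$ one can construct a set system with $|U|\le m^{4+o(1)}$ such that, for $k=2|E|$, we have $\tau\le k$ if the formula is satisfiable and $\tau>\ell k/4$ otherwise.
\end{lemma}

\begin{proof}
Choose sets $C_\beta\subseteq\{1,\dots,q\}$, for $\beta\in\Sigma$, with the following property. Whenever $X,Y\subseteq\Sigma$ are disjoint and $|X|+|Y|\le\ell$, some $j$ lies in $C_\beta$ for all $\beta\in X$ and for no $\beta\in Y$. Uniformly random sets have this property with positive probability for some $q=O(2^\ell\ell\log(2|\Sigma|))\le m^{1+o(1)}$. The method of conditional expectations finds such sets in time $2^{\operatorname{polylog}m}$.

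Make $\deg(w)$ copies of each vertex $w\in A\cup B$, which gives $k$ copies in total. The elements are the tuples $(e,a',b',j)$, where $e=(a,b)\in E$, $a'$ and $b'$ are copies of $a$ and $b$, and $1\le j\le q$. There are at most $|E|^3q$ of them. There is one set for each copy and each label, with empty sets discarded:
\begin{itemize}
\item the set $(a',\alpha)$ contains the elements $(e,a',b',j)$ with $j\notin C_{\pi_e(\alpha)}$;
\item the set $(b',\beta)$ contains the elements $(e,a',b',j)$ with $j\in C_\beta$.
\end{itemize}
Every element lies in some set, and a labeling that satisfies all edges gives a cover with at most $k$ sets.

Conversely, take a cover with at most $\ell k/4=\ell|E|/2$ sets. It assigns a list of labels to each copy. Let $\Lambda_w$ be a shortest list among the copies of $w$. Then
\[
\sum_{(a,b)\in E}\big(|\Lambda_a|+|\Lambda_b|\big)=\sum_w\deg(w)|\Lambda_w|\le\ell|E|/2.
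\]
So at least half of the edges $e=(a,b)$ have $|\Lambda_a|+|\Lambda_b|\le\ell$. For such an edge, $\pi_e(\Lambda_a)$ meets $\Lambda_b$, since otherwise the choice of the sets $C_\beta$ leaves an element uncovered. Label each vertex uniformly at random from its list, or arbitrarily if the list is empty. Each such edge is satisfied with probability at least $4/\ell^2$. Thus some labeling satisfies a $2/\ell^2$ fraction of the edges, and the formula is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
We shrink the cover number while keeping the gap. Let $s=\lfloor m^{1/3}\rfloor$, and replace the family of Lemma~\ref{lem:LY} by the family of all nonempty unions of at most $s$ of its sets. The new family has at most $2^{m^{1/3+o(1)}}$ sets and cover number $\lceil\tau/s\rceil$. Put $K=\lceil k/s\rceil$, so that $K=m^{2/3+o(1)}$ and $K\le2k/s$. The new cover number is at most $K$ if the formula is satisfiable, and larger than $\ell K/8$ otherwise.

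Build $G_D$ for the new family, with $D=|U|+5$, and let $L_0=D^{2K}=2^{m^{2/3+o(1)}}$. For large $m$,
\[
n\le2^{m^{1/3+o(1)}}\le L_0\qquad\text{and}\qquad\Gamma+d\le m^9.
\]
By Lemma~\ref{lem:walk}, $L\le L_0$ if the formula is satisfiable. Otherwise $L>D^{\ell K/32}=L_0^{\ell/64}$.

Suppose the algorithm in the theorem exists, and run it on $G_D$ for $L_0^{\ell/64}$ steps. If the formula is unsatisfiable, it cannot finish, because every valid output has more leaves than that. If the formula is satisfiable, it finishes within
\[
L_0^{\,2C+0.018\ln m}\le L_0^{\,2C+0.013\,\ell}\le L_0^{\ell/64}
\]
steps, for large $m$. This decides 3-SAT in time $2^{m^{2/3+o(1)}}$, contradicting ETH.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{fact}\label{fact:sc}
For every sufficiently large constant $s$, it is NP-hard to approximate set cover with sets of size at most $s$ within a factor $\ln s-O(\ln\ln s)$~\cite{Tre}. For some $c_0>0$, it is NP-hard to approximate set cover within a factor $c_0\ln(|U|+|\cS|)$~\cite{RS}.
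\end{fact}

Let $c=\min\{1/20,\,c_0/40\}$. Take $D$ to be a power of $4$, so that the walk of Lemma~\ref{lem:walk} can use fair coins. In the tree of a local rule this walk runs in polynomial time, since it solves one LP and calls the rule once at each of at most $n+1$ nodes. If the tree has at most $n^CL^\kappa$ leaves, then with probability at least $\frac12$ the walk returns a cover of size at most
\begin{equation}\label{eq:cover}
8\kappa\tau+4\log_D(2n^C).
\end{equation}

For part 1, let $D$ be the largest power of $4$ with $D^2\le d$, and consider systems of distinct sets of size at most $D-1$. Then $G_D$ has maximum degree at most $d$, $n$ is polynomial in $|U|$, and $\tau\ge|U|/D$. With $\kappa=c\ln d$, the bound~\eqref{eq:cover} is at most $(0.4\ln d+1)\tau$ once $|U|$ is large. For large $d$ this factor is below the threshold of Fact~\ref{fact:sc}, which is $(\frac12-o(1))\ln d$.

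For part 2, let $q=|U|+|\cS|$ and let $D$ be the smallest power of $4$ larger than $q+4$. For large $q$ we have $n\le q^4$. With $\kappa=c\ln n$, the bound~\eqref{eq:cover} is at most $32c\,\tau\ln q+O(1)<c_0\tau\ln q$.

In both cases the remaining instances have bounded size and can be solved exactly. We obtain $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Proof of Proposition~\ref{prop:limits}: limits of the guarantee}\label{sec:limits}

\paragraph{Weights and the product score.}
Let $t\ge2$ and $M=t(t+1)$. A \emph{book} consists of two adjacent \emph{spine} vertices of weight $M$, and $2t$ \emph{pages} of weight $1$, each adjacent to both spine vertices. Take $t$ disjoint books, so that $n=2t^2+2t$.

If the spine of a book has values $y,y'$, with $y+y'\ge1$, its cheapest completion costs
\[
M(y+y')+2t\big(1-\min\{y,y'\}\big).
\]
Since $M>2t$, the unique LP optimum of a book is all-$\frac12$, with value $M+t$, and its integer optimum is $M+2t$. Thus $\Gamma=t^2$.

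Fixing a spine vertex to either value gives its book a unique LP optimum, which is integral and has value $M+2t$. So its gains are $(2t,2t)$. Fixing a page to $1$ has gain $1$. Fixing it to $0$ raises the value of the book to $2M$, a gain of $2t^2$. The product scores are therefore $4t^2$ for the spine and $2t^2$ for a page. Strong-branching always picks a spine vertex of an untouched book, and a node stays open until all books are touched. This gives $2^t$ leaves.

Instead, branch on the pages one at a time. Every $0$-child is closed, because its value exceeds the root value by at least $t^2$. The node with all pages at $1$ is closed as well. So $L\le2t^2+1\le n$.

\paragraph{Three variables per constraint.}
Take $t$ disjoint triangles, with a distinguished vertex $u_i$ in the $i$-th one. Add four disjoint copies of $K_{t,t}$. Three of them have vertex sets $P$, $Q$ and $R$, and the fourth has sides $A$ and $B$. Minimize the sum of all $n=11t$ variables subject to the edge constraints and
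\[
x_p+x_q+x_a\ge1,\qquad x_b+x_r+x_{u_i}\ge1
\]
for all $p\in P$, $q\in Q$, $r\in R$, $a\in A$, $b\in B$ and $i\le t$. The edge constraints give $\OPT\ge6t$. This value is attained by taking $A$, one side of each of $P,Q,R$, and two vertices of each triangle including $u_i$.

For a small tree, branch on the vertices of $P$ until one is $0$, then do the same in $Q$, and then in $R$. If all of $P$, all of $Q$ or all of $R$ is set to $1$, the LP value is at least $5t+\frac32t$. Otherwise $x_a=1$ on $A$, and $x_b+x_{u_i}\ge1$ for all $b$ and $i$. Pair the vertices of $B$ with the triangles. Each pair contributes at least $2$, so the LP value is at least $3t+t+2t=6t$. Hence $L\le(2t+1)^3\le n^3$.

Now consider a node at which $j<t$ triangles each have one fixed vertex and nothing else is fixed. The edge constraints give the lower bound $4t+\frac32t+\frac12j<6t$. This bound is attained with integral values on those $j$ triangles and $\frac12$ everywhere else. The point remains feasible and optimal after any one of the following changes:
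\begin{itemize}
\item set one side of $P$ to $1$ and the other to $0$;
\item do the same in $Q$;
\item set $A$ to $0$, $B$ to $1$, one side of $R$ to $1$ and the other to $0$.
\end{itemize}
So every fractional variable outside the untouched triangles has one gain equal to $0$. Its other gain is finite, because in a covering problem both children of a fractional variable are feasible. The vertices of untouched triangles equal $\frac12$ in every optimal solution and have gains $(1,1)$. Both scores therefore pick such a vertex, and the tree has $2^t$ leaves. \qed

\end{document}
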